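\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal I}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\W}{\mathcal W}
\newcommand{\A}{\mathcal A}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lam}{\Lambda}
\newcommand{\sfm}{\mathrm{sfm}}
\newcommand{\occ}{\mathrm{occ}}

\begin{document}

\title{The Exact Capacity Region of Stateful Agentic Service Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a stateful foundation-model service network (SFMSN), serving a job can create memory objects that change the work and the successors of later jobs. Zhang, Tang, and Lan gave an occupation-measure outer bound on the capacity region and proved it tight under a realization assumption. We determine the region without that assumption, for every initial memory state. We use their finite model, with the conventions that resident memory can be kept while work is reduced, and that service depends on a transfer only through the resulting placement. The region is a finite union of polytopes and is computable from rational data. Our criterion gives the exact stability threshold on every ray, including rays on which internal queues have no arrivals. The outer bound is tight if memory starts empty and every queue can be drained. In general the region can be nonconvex, and the outer bound can be too large by any factor. We attain the region with a frame policy that protects a finite reserve of jobs. Given the source queues and a suitable family of target memory regimes, it uses neither the arrival rates nor their slack $\delta$. Its backlog is $O(1/\delta)$ when the nonzero rates are bounded away from zero.
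\end{abstract}

\section{Introduction}

Backpressure stabilizes a queueing network inside a convex region, obtained by time-sharing among the available schedules~\cite{te,neely}. This description presumes that every schedule stays available. In an agentic service network, the schedules depend on stored objects such as prefix blocks and verified tool results. Creating an object takes a job of the right type, and moving or evicting one may be irreversible.

Zhang, Tang, and Lan~\cite{ztl} formalized this setting as a \emph{stateful foundation-model service network} (SFMSN). Their Theorem~1 places the capacity region $\Lam_{\sfm}$ inside a convex region $\Lam_{\occ}$ defined by stationary occupation measures. Both the equality of these regions and the throughput guarantee for their policy, frame-MABP, rest on a realization assumption. It requires that every occupation measure with positive slack can be imitated with real jobs, from every reachable memory state, up to a transient loss. Their results do not identify the region when this fails.

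We identify it using two observations. First, service does not use up memory. A controller can therefore change memory so rarely that the changes cost almost no throughput, and rates matter only through static polytopes. Second, whether the changes can be repeated forever is a qualitative question about the stock of internal jobs. Extra jobs never hurt, so a finite reserve is enough. The resulting region is a union of intersections of polytopes. The union ranges over the controller's irreversible choices, and each intersection ranges over the random outcomes it must then accept.

Several lines of work are close to ours. Bhambay, Vasantam, and Walton~\cite{bvw} characterize the capacity of single-hop networks whose server is a finite Markov decision process (MDP). There an action affects the server whether or not jobs are present. Variable frames and hysteresis give throughput optimality under reconfiguration delay~\cite{cbwm,hhl,wltj}, where any configuration can be installed without consuming jobs. For finite MDPs, Br\'azdil et al.~\cite{bbcfk} use end components to separate long-run averages achieved in expectation from those achieved almost surely. The same distinction underlies our union of intersections. Our treatment of stocks adapts the monotonicity argument of Abdulla et al.~\cite{acmss} for MDPs with counters, and we use their decidability theorem. Our policy borrows safety stocks and variable review periods from discrete-review control~\cite{maglaras}, and queue offsets from perturbed max-weight~\cite{hn}.

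There are three contributions, all under the two modeling conventions of Section~\ref{sec:conv}.
\begin{itemize}[leftmargin=1.2em,itemsep=0.2em]
\item \textbf{Exact capacity.} Theorem~\ref{thm:capacity} replaces the conditional theorem of~\cite{ztl} by an exact, decidable criterion. It needs no realization, density, or irreducibility assumption, and it allows cyclic successor laws.
\item \textbf{Tightness and separation.} From empty memory, $\Lam_{\sfm}=\Lam_{\occ}$ as soon as every queue can be drained (Corollary~\ref{cor:cold}). In general the gap is unbounded, frame-MABP can fail for every frame length, and removing traffic can destroy stabilizability (Propositions~\ref{prop:gap} and~\ref{prop:stock}).
\item \textbf{Reserve backpressure.} Given an attainable family of regimes that supports the load with slack $\delta$, our policy has backlog $O(1/\delta)$ without knowing $\delta$ (Theorem~\ref{thm:throughput}). The constant depends on the network, the arrival second moments, and the smallest nonzero rate. For nonnegative monotone penalties we also prove a penalty--backlog tradeoff (Theorem~\ref{thm:cost}).
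\end{itemize}

\section{Model}

This section restates the model of~\cite{ztl} in the form used by the proofs.

\subsection{Queues, Moves, and Memory}

There is a finite set $\I$ of node--commodity queues and a finite set $\Y$ of memory states. A memory state lists the objects stored at each node, within local budgets. In each slot the controller migrates objects along links, activates some resident objects, and routes and serves jobs. It also fixes retention maps, which select the next memory state from the resident objects and those generated by service.

Let $\Gamma(y)$ be the finite set of these controls at state $y$, before queue contents are taken into account. We treat $y$ as part of $\gamma\in\Gamma(y)$ and write $R(\gamma)\in\Y$ for the resident state after the transfers.

A \emph{move} $a$ routes one job over a specified link, or serves one job with a specified action and active set. It takes a job from queue $\iota(a)$ and yields at most one job, which joins queue $l$ with probability $P_a(l)$. Write $P_a(B)=\sum_{l\in B}P_a(l)$ and $g_a=e_{\iota(a)}-P_a$. A control contains at most $b$ moves, counted with multiplicity, where $b\ge1$. Its withdrawals and its mean net service are
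\[
r(\gamma)=\sum_{a\in\gamma}e_{\iota(a)},\qquad
g(\gamma)=\sum_{a\in\gamma}g_a .
\]
Its expected penalty is $J(\gamma)$. Its \emph{outcome} $(o,y')$ consists of the vector of jobs yielded and the next memory state. For a distribution $x$ on controls, $\bar g(x)$ and $\bar J(x)$ denote the averages of $g$ and $J$.

\subsection{Two Conventions}
\label{sec:conv}

\begin{enumerate}[label=(C\arabic*),leftmargin=2.4em]
\item A control stays feasible if its retention maps are changed to keep exactly the resident objects and any of its moves are deleted. Doing nothing (idling) is feasible, and so is discarding all memory.
\item Removing the transfers from $\gamma$ gives a control in $\Gamma(R(\gamma))$ with the same outcome law.
\end{enumerate}
Convention (C1) reflects the packing constraints and free retention in~\cite{ztl}. Convention (C2) is our reading of its slot order, in which transfers finish before service. It excludes outcome laws that depend on where a resident object came from, which the notation of~\cite{ztl} would formally allow.

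A control is \emph{holding} if it has no transfers and keeps exactly the resident objects. By (C1) and (C2), every $\gamma$ has a \emph{holding version} at $R(\gamma)$ with the same moves. By (C1), a control without moves takes $y$ to $R(\gamma)$ with certainty. We call it the \emph{pure transfer} of $\gamma$.

\subsection{Queue Dynamics and Stability}

Let $\HH_t$ be the history before slot $t$, including the controller's randomization. A policy chooses an $\HH_t$-measurable $\gamma(t)\in\Gamma(Y(t))$ with $r(\gamma(t))\le Q(t)$. Then
\[
Q(t+1)=Q(t)-r(\gamma(t))+o(t)+A(t).
\]
Given $\HH_t$, the outcome has the law determined by $\gamma(t)$ and is independent of $A(t)\in\ZZ_+^{\I}$. Arrivals satisfy $\EE[A(t)\mid\HH_t]=\lambda$ and $\EE[\|A(t)\|^2\mid\HH_t]\le\bar A$, where $\|\cdot\|$ is the Euclidean norm.

A policy is strongly stable if
\[
\bar Q:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE\|Q(t)\|_1<\infty .
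\]
Fix $Y(0)=y^0$. A vector $\lambda$ is \emph{stabilizable} if some policy is strongly stable from every initial queue vector. The region $\Lam_{\sfm}$ is the closure of the set of these vectors.

Let $\Y_{\rm r}$ be the set of states reachable from $y^0$ when queue contents are ignored. The region $\Lam_{\occ}$ consists of all $\lambda\ge0$ with $\lambda\le\bar g(x)$ for some distribution $x$ on controls at $\Y_{\rm r}$ whose memory marginal is stationary. Such a $\lambda$ is \emph{strictly feasible} if all the inequalities can be made strict.

\section{Exact Capacity and Separations}

This section defines the static polytopes and the condition under which they can be used. It then proves the capacity theorem and compares it with the outer bound.

An \emph{exit path} from queue $k$ is a sequence of moves $a_1,\dots,a_l$ with $\iota(a_1)=k$, $P_{a_i}(\iota(a_{i+1}))>0$ for $i<l$, and $P_{a_l}(\I)<1$.

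\begin{definition}[Regime]
For nonempty $C\subseteq\Y$ and $D\subseteq\I$, let $\K(C,D)$ be the set of holding controls at states of $C$ whose moves have all inputs and possible successors in $D$. Put
\[
\Lam(C,D)=\operatorname{conv}\{g(\gamma):\gamma\in\K(C,D)\}\cap\RR_+^{\I}.
\]
The pair $(C,D)$ is a \emph{regime} if every queue in $D$ has an exit path made of moves that occur in $\K(C,D)$.
\end{definition}

In a regime, the network alternates among the memory states in $C$ and carries its traffic through the queues in $D$.

\begin{lemma}[Regime polytopes]
\label{lem:poly}
If $x$ is a distribution on $\K(C,D)$ and $0\le\lambda\le\bar g(x)$, then $\lambda\in\Lam(C,D)$. Moreover, there is $\kappa>0$ such that $\kappa\one_D\in\Lam(C,D)$ for every regime.
\end{lemma}
\begin{proof}
Among distributions with $\bar g(x)\ge\lambda$, choose one with the smallest expected number of moves. If $\bar g_k(x)>\lambda_k$, some control in its support has a move with input $k$. Shift a small weight to the same control with that move deleted. Only coordinate $k$ can decrease, so this contradicts minimality. Hence $\bar g(x)=\lambda$.

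For a regime with $D\ne\emptyset$, let $a_k$ be the first move of a shortest exit path from $k\in D$. The substochastic matrix $\Pi$ with columns $P_{a_k}$ has spectral radius below one, since these moves lead from every queue to an exit. Thus $f=(I-\Pi)^{-1}\one_D\ge0$ and $\sum_kf_kg_{a_k}=\one_D$. By (C1), each $a_k$ alone forms a control in $\K(C,D)$. So $\one_D/\|f\|_1\in\Lam(C,D)$. Take the smallest such constant over the finitely many regimes.
\end{proof}

Now fix the set $S\subseteq\I$ of \emph{sources}, the queues with positive arrival rate. Jobs at a source can always be obtained by waiting, so we track only the other queues.

A \emph{stock state} is a pair $(y,z)\in\Y\times\ZZ_+^{\I\setminus S}$. A control $\gamma\in\Gamma(y)$ is \emph{enabled} there if $r_k(\gamma)\le z_k$ for all $k\notin S$. Its \emph{successors} are the states $(y',z-r(\gamma)+o)$ given by outcomes of positive probability, with source coordinates omitted.

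For a set $X$ of stock states, an enabled control is \emph{$X$-safe} if all its successors lie in $X$. We say that $X$ \emph{leads to} $U$ if from every state of $X$ there is a finite path into $U$, possibly of length zero, that uses $X$-safe controls. A union of sets that lead to $U$ also leads to $U$. Let $\A_S(U)$ be the largest such set.

\begin{definition}[Attainable family]
A control is \emph{$D$-closed} if each of its moves with input in $D$ has all possible successors in $D$. Let $U_y$ be the set of stock states with memory $y$. Let $\W_S(C,D)$ be the largest set that leads to $U_y$, for every $y\in C$, using only $D$-closed controls. A family $\F$ of regimes, each with $D\supseteq S$, is \emph{$S$-attainable} if
\[
(y^0,0)\in\A_S(U_\F),\qquad
U_\F:=\bigcup_{(C,D)\in\F}\W_S(C,D).
\]
\end{definition}

Attainability depends on which outcomes are possible, but not on their probabilities or on the values of the arrival rates. Let $\RR_+^S$ denote the nonnegative vectors that vanish outside $S$, and define
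\begin{equation}
\Lam_S=\RR_+^S\cap
\bigcup_{\F\ S\text{-attainable}}\ \bigcap_{(C,D)\in\F}\Lam(C,D).
\label{eq:region}
\end{equation}

\begin{theorem}[Exact capacity region]
\label{thm:capacity}
Consider an SFMSN satisfying (C1) and (C2), with any initial memory $y^0$. Let $\lambda\ge0$ have support $S$.
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item If some policy is strongly stable from $Q(0)=0$ for some arrival process with mean $\lambda$, then $\lambda\in\Lam_S$.
\item If $\lambda\in\Lam_S$, one policy stabilizes every arrival process with mean $(1-\varepsilon)\lambda$, for every $\varepsilon\in(0,1)$.
\item $\Lam_{\sfm}=\bigcup_{S\subseteq\I}\Lam_S$. This is a finite union of downward-closed polytopes.
\item Attainability is decidable. Hence $\Lam_{\sfm}$ is computable when the probabilities are rational.
\end{enumerate}
\end{theorem}

Parts (a) and (b) settle every point of a ray except its threshold. That point is not determined by $\lambda$ in general: a unit server can handle exactly one arrival per slot, but not Poisson arrivals of mean one.

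\begin{proof}[Proof of (a)]
Let $\F$ consist of all regimes with $D\supseteq S$ and $\lambda\in\Lam(C,D)$. Let $\tau$ be the first time the stock state lies in $U_\F$. Steps 1--3 derive a contradiction from $p:=\Pr\{\tau=\infty\}>0$.

\emph{Step 1: a recurrent class outside $U_\F$.}
Write $s(t)=(Y(t),Q(t))$, and let $\pi_T(s,\gamma,\alpha)$ be
\[
\frac1T\sum_{t<T}\Pr\{s(t)=s,\ \gamma(t)=\gamma,\ A(t)=\alpha,\ \tau>t\}.
\]
These measures have bounded first queue moments and bounded second arrival moments. They are tight on a countable space, so a subsequence converges in total variation to a measure $\pi$. It has mass $p$ and a finite first queue moment. Since $\{\tau>t\}\in\HH_t$ and the arrivals are uniformly integrable,
\begin{equation}
\sum_\alpha\pi(s,\gamma,\alpha)(\alpha-\lambda)=0
\quad\text{for all }s,\gamma .
\label{eq:mean}
\end{equation}

Applying one transition to $\pi_T$ gives the measure $T^{-1}\sum_{t<T}\Pr\{s(t+1)=\cdot\,,\tau>t\}$. This differs from the $s$-marginal of $\pi_T$ by two boundary terms and by the disjoint events $\{\tau=t+1\}$, hence by at most $3/T$ in $\ell_1$. So the $s$-marginal of $\pi/p$ is stationary for the Markov chain that draws $(\gamma,\alpha)$ from $\pi(\cdot\mid s)$ and then draws the outcome of $\gamma$.

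A stationary law of a countable chain is carried by closed communicating classes. Fix one class $\Omega$ of positive mass, and replace $\pi$ by its normalized restriction to $\Omega$. No state of $\Omega$ has its stock state in $U_\F$. By stationarity and the finite first moment, the mean queue increment is zero. With~\eqref{eq:mean}, this gives
\begin{equation}
\sum_af_ag_a=\lambda ,
\label{eq:flow}
\end{equation}
where $f_a$ is the expected multiplicity of move $a$ under $\pi$. Call a control or move \emph{used} if it has positive weight.

\emph{Step 2: the class defines a regime in $\F$.}
Let $C$ be the set of resident states of used controls. Draw an edge from $\iota(a)$ to $l$ whenever $a$ is used and $P_a(l)>0$. Let $D$ be the set of queues reachable from $S$, including $S$ itself. Every used control is $D$-closed.

Summing~\eqref{eq:flow} over the coordinates outside $D$ gives
\[
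\sum_{a:\,\iota(a)\notin D}f_a\bigl(1-P_a(\I\setminus D)\bigr)=0 .
\]
So used moves with input outside $D$ send nothing into $D$, and deleting them leaves~\eqref{eq:flow} valid. Replace each used control by its holding version and delete these moves. The result is a distribution on $\K(C,D)$ with mean net service $\lambda$. Thus $\lambda\in\Lam(C,D)$.

Let $B\subseteq D$ be the set of queues with no exit path of used moves. A used move with input in $B$ has $P_a(B)=1$. Summing~\eqref{eq:flow} over $B$ therefore gives
\[
\sum_{k\in B}\lambda_k=-\sum_{a:\,\iota(a)\notin B}f_aP_a(B).
\]
Both sides must vanish. So $B$ contains no source and no edge enters it, which forces $B=\emptyset$. Hence $(C,D)\in\F$.

\emph{Step 3: the class lies in $\W_S(C,D)$.}
For each state of $\Omega$, with stock state $(y,z)$, and each control $\gamma$ used there, put $(y,z)$ and $(R(\gamma),z)$ in a set $X$. Since $\Omega$ is closed and arrivals occur only in $S$, the control $\gamma$ is $X$-safe at $(y,z)$. So is its pure transfer. By (C2), $\gamma$ without its transfers is $X$-safe at $(R(\gamma),z)$ and returns to the stock states of $\Omega$. All these controls are $D$-closed.

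Since $\Omega$ communicates, $X$ leads to $U_y$ for each $y\in C$. Thus $X\subseteq\W_S(C,D)\subseteq U_\F$, contradicting Step~1.

\emph{Step 4: attainability.}
We now know that $\tau<\infty$ almost surely. Let $X'$ be the set of stock states that occur with positive probability at some time $t\le\tau$. It contains $(y^0,0)$. A control applied at a stock state with positive probability before $\tau$ is $X'$-safe there. There are countably many finite paths, so from each state of $X'$ some path into $U_\F$ is followed with positive probability up to time $\tau$. Hence $X'$ leads to $U_\F$, and $\lambda\in\Lam_S$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
If $S=\emptyset$, idle forever. Otherwise let $\F$ witness $\lambda\in\Lam_S$. Lemma~\ref{lem:poly} and convexity give $(1-\varepsilon)\lambda+\varepsilon\kappa\one_D\in\Lam(C,D)$ for each regime in $\F$. Part (b) now follows from Theorem~\ref{thm:throughput} with $\delta=\varepsilon\kappa$. The proof of that theorem does not use the present one.

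The union in (c) is closed, so by (a) it contains $\Lam_{\sfm}$. Each polytope in~\eqref{eq:region} is downward closed and contains $\kappa\one_S$. Its points with support exactly $S$ are therefore dense in it, and they lie in $\Lam_{\sfm}$ by (b).
\end{proof}

\begin{proof}[Proof of (d)]
We use the following theorem~\cite[Secs.~2.3 and~4.2]{acmss}. Consider an MDP with finitely many locations and finitely many nonnegative integer counters. A controlled transition adds a fixed integer vector and is allowed when the counters stay nonnegative. Random transitions have fixed rational probabilities and leave the counters unchanged. Then it is decidable whether, from a given configuration, some strategy visits a given set of locations infinitely often with probability one.

Take $z$ as the counters. Simulate a control by subtracting $r(\gamma)$, drawing uniformly among its possible outcomes, and then adding $o$ in a controlled transition. The location records the memory state and a mode. The initial mode allows all controls. The controller may switch once to the mode of a regime $(C,D)\in\F$, which allows only $D$-closed controls. In that mode a pointer cycles through $C$ and advances when it equals the memory state. The objective is to advance infinitely often, starting from $(y^0,0)$.

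If $\F$ is attainable, following shortest safe paths wins almost surely, because their lengths are uniformly bounded (Lemma~\ref{lem:setup} below). Conversely, fix a winning strategy. As in Step~4, the stock states that occur with positive probability in mode $(C,D)$ form a set leading to each $U_y$, $y\in C$. They therefore lie in $\W_S(C,D)$. Those that occur in the initial mode then form a set leading to $U_\F$, so $\F$ is attainable. Only finitely many pairs $(S,\F)$ need to be tested.
\end{proof}

In two common cases the formula simplifies. The first recovers the conclusion of~\cite[Thm.~1]{ztl} with no realization assumption.

\begin{corollary}[Tightness for regenerable memory]
\label{cor:cold}
Suppose $y^0$ is empty, or is reachable from empty memory when queue contents are ignored. Suppose also that $(\Y_{\rm r},\I)$ is a regime, which holds whenever a strictly feasible vector exists. Then
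\[
\Lam_{\sfm}=\Lam_{\occ}=\Lam(\Y_{\rm r},\I).
\]
\end{corollary}
\begin{proof}
Every distribution on holding controls has a stationary memory marginal, and passing to holding versions preserves $\bar g$. With Lemma~\ref{lem:poly}, this gives the second equality.

Every attainable family contains a regime with $C\subseteq\Y_{\rm r}$, so $\Lam_{\sfm}\subseteq\Lam(\Y_{\rm r},\I)$. For $S=\I$ there is no stock, and all states of $\Y_{\rm r}$ communicate through the empty state. So $\{(\Y_{\rm r},\I)\}$ is $\I$-attainable, which gives the reverse inclusion.

Finally, if $B$ is the set of queues without an exit path in $\K(\Y_{\rm r},\I)$, then $\one_B\cdot g_a\le0$ for every move available there. Strict feasibility forces $B=\emptyset$.
\end{proof}

The \emph{memory MDP} has states $\Y$ and controls $\Gamma(y)$. An \emph{end component} is a set of its states that is strongly connected by controls whose outcomes all stay in the set.

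\begin{corollary}[A finite test]
Suppose $(\{y\},\I)$ is a regime for every $y$, so that no queue needs a particular memory state to drain. Then $\lambda\in\Lam_{\sfm}$ if and only if the memory MDP can be driven almost surely from $y^0$ into the union of the maximal end components $C$ with $\lambda\in\Lam(C,\I)$.
\end{corollary}
\begin{proof}
An end component satisfies $C\subseteq\W_\I(C,\I)$, which gives sufficiency. Conversely, let $\F$ witness $\lambda\in\Lam_S$. Forgetting the stock preserves the relation ``leads to''. If $(C,D)\in\F$ and $\W_S(C,D)\ne\emptyset$, the image $X$ of this set contains $C$ and leads to each state of $C$. The states reachable from $C$ by $X$-safe controls form an end component. So $C$ lies in a maximal one, $\bar C$, and $\lambda\in\Lam(C,D)\subseteq\Lam(\bar C,\I)$. The image of $\A_S(U_\F)$ thus leads to the stated union. In a finite MDP this implies almost-sure reachability.
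\end{proof}

The next two networks show that the union, the intersection, and the dependence on $S$ in~\eqref{eq:region} are all needed.

\begin{proposition}[Unbounded gap]
\label{prop:gap}
For every integer $K\ge2$ there is an SFMSN with
\[
\Lam_{\sfm}=\bigl([0,K]\times[0,1]\bigr)\cup\bigl([0,1]\times[0,K]\bigr),
\]
while $\Lam_{\occ}$ is the convex hull of this set. On the diagonal the ratio is $(K+1)/2$. The stabilizable vector $(K-\frac12,\frac12)$ is not stabilized by frame-MABP for any frame length. With independent Poisson arrivals, no single policy stabilizes both this vector and $(\frac12,K-\frac12)$.
\end{proposition}
\begin{proof}
A storage node holds one object and has one-way links to two workers, each with its own queue. A worker completes up to $K$ jobs per slot with the object and one without it. Completed jobs exit, nothing is generated, and penalties are zero.

No two memory states communicate, so $\W_S(C,D)\ne\emptyset$ requires $|C|=1$. Each resulting polytope lies in one of the two boxes, and one transfer attains either box. Occupation measures can mix the two placements, which gives the convex hull.

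Frame-MABP maximizes service over $H$ slots, weighted by the queues at the start of the frame. From $Q(0)=(0,KH)$ it therefore sends the object to worker~2. Queue~1 then grows linearly.

A policy that stabilizes the first vector must, with positive probability, send the object to worker~1 by some fixed time. Finite histories have equivalent laws under the two Poisson processes. The same event thus has positive probability under the second vector, and on it queue~2 grows linearly.
\end{proof}

\begin{proposition}[Less traffic can be harder]
\label{prop:stock}
There is a one-node SFMSN in which $(\lambda_1,0)$ is stabilizable for $\lambda_1<2$ and not for $\lambda_1>2$. Yet $(\frac52,0)$ is strictly feasible and $(\frac52,\frac1{10})$ is stabilizable.
\end{proposition}
\begin{proof}
The node has compute capacity $6$ and room for one of the objects $m_0,\dots,m_3$. It starts with $m_0$. A queue-1 job needs work $3$ with $m_2$ active and work $2$ with $m_3$ active. Every other service needs work $6$. With $m_0$ active, a queue-1 completion creates a queue-2 job and generates $m_1$. With $m_1$ active, a queue-2 completion exits and generates $m_2$ or $m_3$ with equal probability. All other completions exit and generate nothing.

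For $i=2,3$, holding $m_i$ gives the polytope $\lambda_1/i+\lambda_2\le1$. The family of these two regimes is $\{1\}$-attainable in two services, so every $\lambda_1<2$ is stabilizable.

Using $m_1$ requires evicting $m_0$. If $\lambda_2=0$, only finitely many queue-2 jobs are then left. Under any policy, and for each $i\in\{2,3\}$, there is thus a positive probability that $m_i$ never appears. So neither regime is attainable alone, and $\lambda_1>2$ is unstable.

If $\lambda_2>0$, the node can keep $m_1$ and retry until $m_3$ appears. Both vectors in the last claim satisfy $\lambda_1/3+\lambda_2<1$.
\end{proof}

\section{Reserve Backpressure}

This section constructs the policy. Fix a rate vector $\lambda$ with support $S\ne\emptyset$ and an $S$-attainable family $\F$. The symbol $c$ denotes a finite constant that may change between lines. It depends only on the network, on $\bar A$, and on a positive lower bound for $\min_{k\in S}\lambda_k$.

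Suppose $X$ leads to $U$. The \emph{setup rule} for $(X,U)$ fixes, at each stock state in $X\setminus U$, the first control of a shortest $X$-safe path to $U$. It applies that control if the source queues contain enough jobs, and idles otherwise. It stops on reaching $U$. When $X=\W_S(C,D)$, only $D$-closed controls are considered.

\begin{lemma}[Finite reserves and short setups]
\label{lem:setup}
Let $(X,U)$ be $(\W_S(C,D),U_y)$ with $y\in C$, or $(\A_S(U_\F),U_\F)$. There is an integer $\rho\ge0$, common to all these pairs, such that
\begin{equation}
(y',z)\in X,\quad z'\ge\min\{z,\rho\one\}
\ \Longrightarrow\ (y',z')\in X.
\label{eq:reserve}
\end{equation}
Shortest safe paths from $X$ to $U$ have bounded length. A setup started in $X$ stays in $X$, and its duration has conditional second moment at most $c$, whatever the history.
\end{lemma}
\begin{proof}
The path bound follows the idea of~\cite[Lemma~3]{acmss}. Adding a nonnegative vector to the stock keeps controls enabled and translates their successors. If $U$ is upward closed in the stock, the upward closure of a set leading to $U$ therefore also leads to $U$. By maximality, each $\W_S(C,D)$ is upward closed. Hence so are $U_\F$ and $\A_S(U_\F)$.

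By Dickson's lemma, a subset of $\ZZ_+^d$ has finitely many minimal elements. Any $\rho$ that bounds the coordinates of the minimal states of these finitely many sets satisfies~\eqref{eq:reserve}. Choose a safe path from each minimal state, and let $\ell\ge1$ bound their lengths. Their translates give a safe path of length at most $\ell$ from every state of $X$.

Idling does not change the stock state. By Cauchy--Schwarz,
\[
\Pr\{A_k(t)\ge1\mid\HH_t\}\ge p_1:=\min_{l\in S}\lambda_l^2/\bar A,
\qquad k\in S .
\]
A control lacks at most $b$ source jobs, and each idle slot reduces the shortage with probability at least $p_1$. Applying the control reduces the distance to $U$ with probability at least $p_2$, the smallest positive outcome probability. From any history, the setup thus ends within $\ell(b+1)$ slots with probability at least $(p_1^bp_2)^\ell$. Its duration has a uniform geometric tail.
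\end{proof}

Serving the last internal job could make some memory state unreachable forever. By~\eqref{eq:reserve}, this cannot happen if only setups may use the last $\rho$ jobs of a queue.

Call $J$ \emph{monotone} if $J\ge0$ and deleting a move from a holding control never increases it. If the network's penalty is not monotone, the policy is run with $J\equiv0$.

Fix an integer $\nu\ge1$. Within a regime $(C,D)$ we restrict vectors to $D$. A \emph{plan} $n\in\ZZ_+^{\K(C,D)}$ assigns a number of slots to each holding control. Write $|n|=\sum_\gamma n_\gamma$, and extend $r$, $g$, and $J$ linearly to plans. For a queue vector $q$, define
\begin{align*}
u(q,n)&=q-g(n)-(\rho+b|n|)\one,\\
L(q,n)&=\tfrac12\|u(q,n)^+\|^2+\tfrac12|n|^2 .
\end{align*}
The vector $u^+$ is the predicted backlog in excess of a safety stock. The policy chooses the frame length and its contents together by solving
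\begin{equation}
\min_{|n|\ge\nu}\ L(q,n)+\nu J(n).
\label{eq:plan}
\end{equation}
A minimizer exists because the objective is at least $|n|^2/2$. We select one with the fewest moves. Algorithm~\ref{alg} gives the full policy.

\begin{algorithm}[t]
\caption{Reserve Backpressure}
\label{alg}
\begin{algorithmic}[1]
\Require $S$, an $S$-attainable family $\F$, and $\nu$
\State Run the setup for $(\A_S(U_\F),U_\F)$.
\State Pick $(C,D)\in\F$ with the stock state in $\W_S(C,D)$.
\For{frames $j=0,1,\dots$, starting at times $t_j$}
\State Solve~\eqref{eq:plan} at $Q(t_j)$ to obtain $n^j$.
\For{each $y\in C$}
\State Run the setup for $(\W_S(C,D),U_y)$.
\State Apply each control $\gamma$ at $y$ for $n^j_\gamma$ slots. In each slot, delete the fewest moves needed to take at most $(Q_k-\rho)^+$ jobs from every queue $k$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:setup}, the algorithm is well defined from every initial queue vector, and the stock state stays in $\W_S(C,D)$ after time $t_0$. Put
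\[
H_j=|n^j|,\quad u^j=u(Q(t_j),n^j),\quad L_j=L(Q(t_j),n^j).
\]
Let $\sigma_j$ be the number of setup slots in frame $j$, and let $\EE_j$ denote expectation given $\HH_{t_j}$. A frame has at most $|C|$ setups, so $\EE_j\sigma_j^2\le c$.

\begin{lemma}[Properties of the plan]
\label{lem:plan}
At most $b\sigma_j$ moves are deleted in frame $j$. Also, $\|(u^j)^+\|\le cH_j$ and $\sum_{k\in D}Q_k(t_j)\le cH_j$.
\end{lemma}
\begin{proof}
Write $q=Q(t_j)$. We first show that $r_k(n^j)\le(q_k-\rho)^+$. Suppose not. Since $g_k(n^j)\ge r_k(n^j)-bH_j$, integrality gives $u^j_k\le q_k-\rho-r_k(n^j)\le-1$. Delete from the plan one move with input $k$. Coordinate $k$ of $u$ stays nonpositive, and neither the other coordinates nor the penalty increases. This contradicts the choice of $n^j$.

Suppose a move with input $k$ is deleted during execution. After the withdrawals of that slot, at most $\rho$ jobs remain in $k$. So the frame withdraws at least $q_k-\rho\ge r_k(n^j)$ jobs from $k$, counting setups. The number of deletions at $k$ is therefore at most the number of setup withdrawals from $k$. Summing over $k$ proves the first claim.

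Finally, appending an idle slot cannot improve~\eqref{eq:plan}. It lowers each coordinate of $u$ by $b$. If $u^j_k\ge b$, this gives
\[
bu^j_k-\tfrac12b^2\le H_j+\tfrac12+\nu\max_\gamma J(\gamma).
\]
Since $1\le\nu\le H_j$, we get $u^j_k\le cH_j$ for every $k$. Then $q_k\le u^j_k+\rho+2bH_j\le cH_j$.
\end{proof}

\section{Stability and Cost Guarantees}

This section derives both guarantees from one drift inequality, which compares the next plan with a rounded mixture of holding controls.

\begin{lemma}[Frame drift]
\label{lem:drift}
Let $x$ be a distribution on $\K(C,D)$. Let $H'\ge\nu$ be an $\HH_{t_j}$-measurable integer with
\begin{equation}
H'(\bar g(x)+b\one)\ge H_j(\lambda+b\one).
\label{eq:cover}
\end{equation}
Then
\begin{align}
\EE_j[L_{j+1}+\nu J(n^{j+1})]
\le{}&L_j+\tfrac12\bigl((H')^2-H_j^2\bigr)\notag\\
&+\nu H'\bar J(x)+cH_j .
\label{eq:drift}
\end{align}
Moreover,
\begin{equation}
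\EE_j\sum_{t=t_j}^{t_{j+1}-1}\sum_{k\in D}Q_k(t)\le cH_j^2 .
\label{eq:area}
\end{equation}
\end{lemma}
\begin{proof}
Sum the centered increments $Q(t+1)-\EE[Q(t+1)\mid\HH_t]$ over the frame. Let $M$ be the total, and let $M^*$ be the largest norm of a partial sum. The increments have bounded conditional variance, and the frame length $H_j+\sigma_j$ is a stopping time with mean at most $cH_j$. Optional stopping and Doob's inequality give $\EE_jM=0$ and $\EE_j(M^*)^2\le cH_j$.

Accounting for setup slots and deleted moves by Lemma~\ref{lem:plan},
\[
Q(t_{j+1})=Q(t_j)+H_j\lambda-g(n^j)+M+\Delta,
\quad\|\Delta\|\le c\sigma_j .
\]
Round $H'x$ to a plan $n'$ with $|n'|=H'$ and $|n'_\gamma-H'x_\gamma|\le1$. Then $J(n')\le H'\bar J(x)+c$, and
\begin{align*}
u(Q(t_{j+1}),n')={}&u^j+M+\Delta'\\
&+H_j(\lambda+b\one)-H'(\bar g(x)+b\one),
\end{align*}
where $\|\Delta'\|\le c(\sigma_j+1)$. The second line is nonpositive by~\eqref{eq:cover}. Hence
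\begin{align*}
\EE_j\|u(Q(t_{j+1}),n')^+\|^2
&\le\EE_j\|(u^j)^++M+\Delta'\|^2\\
&\le\|(u^j)^+\|^2+cH_j .
\end{align*}
The last step uses $\EE_jM=0$ and $\|(u^j)^+\|\le cH_j$. The plan $n^{j+1}$ is at least as good as $n'$ in~\eqref{eq:plan}, and $\nu\le H_j$. This proves~\eqref{eq:drift}.

During the frame, the backlog in $D$ is at most $c(H_j+\sigma_j+M^*)$. Multiplying by $H_j+\sigma_j$ and applying Cauchy--Schwarz gives~\eqref{eq:area}.
\end{proof}

\begin{theorem}[Throughput and backlog]
\label{thm:throughput}
Let $\lambda$ have support $S\ne\emptyset$, and let $\F$ be $S$-attainable. Suppose $\delta>0$ and $\lambda+\delta\one_D\in\Lam(C,D)$ for every $(C,D)\in\F$. Then Algorithm~\ref{alg} is strongly stable from every initial queue vector, and
\[
\bar Q\le\|Q(0)\|_1+c\nu/\delta .
\]
\end{theorem}
\begin{proof}
The entry time $t_0$ satisfies $\EE t_0^2\le c$. By the martingale estimate in Lemma~\ref{lem:drift}, both $\|Q(t_0)\|^2$ and the backlog accumulated before $t_0$ have finite means. Comparing $n^0$ with $\nu$ idle slots gives $\EE L_0<\infty$.

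Choose $x$ with $\bar g(x)=\lambda+\delta\one_D$. In particular, $\lambda_k+\delta\le b$ on $D$. Put
\[
\beta=\frac{\delta}{2b},\qquad
H'=\max\{\nu,\lceil(1-\beta)H_j\rceil\}.
\]
Then $(1-\beta)(\lambda_k+\delta+b)\ge\lambda_k+b$, so~\eqref{eq:cover} holds. Also $H'\le H_j$ and $H'\le(1-\beta)H_j+\nu$, so $(H')^2\le(1-\beta)H_j^2+\nu H_j$. Since $J\ge0$, inequality~\eqref{eq:drift} yields
\begin{equation}
\EE_jL_{j+1}\le L_j-\tfrac{\beta}{2}H_j^2+c\nu H_j .
\label{eq:neg}
\end{equation}
By induction, every $L_j$ is integrable.

Fix a horizon $T$. Let $N=\min\{j:t_j\ge T\}$, a stopping index bounded by $T$, and let $\Sigma_T=\EE\sum_{j<N}H_j^2$. All but the last of these frames end before $T$, so
\begin{equation}
\EE\sum_{j<N}H_j\le T+\sqrt{\Sigma_T}.
\label{eq:length}
\end{equation}
Summing~\eqref{eq:neg} over $j<N$ gives
\[
\tfrac{\beta}{2}\Sigma_T\le\EE L_0+c\nu\bigl(T+\sqrt{\Sigma_T}\bigr).
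\]
Thus $\limsup_T\Sigma_T/T\le c\nu/\delta$. By~\eqref{eq:area}, the same bound holds for the average backlog in $D$.

After $t_0$ all controls are $D$-closed and all arrivals enter $D$. The number of jobs outside $D$ therefore never exceeds $\|Q(0)\|_1+bt_0$. Since $\delta\le b$, the term $b\,\EE t_0$ is absorbed into $c\nu/\delta$.
\end{proof}

With $\nu=1$ the backlog is $O(1/\delta)$, an order that is necessary already for one queue with random arrivals~\cite{es}. The guarantee in~\cite[Thm.~3]{ztl} needs frames of length $H=\Omega(1/\delta)$ when the transient loss is positive. With the usual drift constant of order $H^2$, it gives at best $O(1/\delta^2)$.

For the penalty, define
\[
J^\star=\max_{(C,D)\in\F}\ \min\{\bar J(x):\bar g(x)=\lambda\},
\]
where $x$ ranges over distributions on $\K(C,D)$. This benchmark involves no slack.

\begin{theorem}[Penalty--backlog tradeoff]
\label{thm:cost}
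If $J$ is monotone and the hypotheses of Theorem~\ref{thm:throughput} hold, Algorithm~\ref{alg} also satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE J(\gamma(t))\le J^\star+\frac c\nu .
\]
\end{theorem}
\begin{proof}
Apply~\eqref{eq:drift} with $H'=H_j$ and the minimizing $x$ for the selected regime. Summing over $j<N$ gives
\[
\EE\sum_{j<N}J(n^{j+1})
\le\frac{\EE L_0}{\nu}+\Bigl(J^\star+\frac c\nu\Bigr)\EE\sum_{j<N}H_j .
\]
By monotonicity, the conditional expected penalty of frame $j$ is at most $J(n^j)+c\,\EE_j\sigma_j\le J(n^j)+cH_j/\nu$. The entry phase and $J(n^0)$ contribute a finite expected amount. Now use $J\ge0$, inequality~\eqref{eq:length}, and $\Sigma_T=O(T)$.
\end{proof}

Proposition~\ref{prop:gap} shows that the choice of $\F$ must sometimes depend on the rates. In the following case it depends only on $S$.

\begin{corollary}[One policy for all rates]
\label{cor:universal}
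Suppose $y^0$ is empty and $(\{y\},\I)$ is a regime for every $y$. Let $C_S$ be the set of memory states in stock states reachable from $(y^0,0)$. Then $\F=\{(C_S,\I)\}$ is $S$-attainable. With this family, Algorithm~\ref{alg} stabilizes $(1-\varepsilon)\lambda$ for every stabilizable $\lambda$ with support $S$ and every $\varepsilon\in(0,1)$.

Suppose further that the penalty is a sum of nonnegative move penalties, a nonnegative charge that vanishes on holding controls, and a fixed nonnegative multiple of the total retained size. Then no strongly stable policy from $Q(0)=0$ has average penalty below $J^\star$.
\end{corollary}
\begin{proof}
From any stock state the controller can discard all memory and then follow a translate of any path from $(y^0,0)$. So $\W_S(C_S,\I)$ contains every stock state.

A stable policy started from $Q(0)=0$ uses only resident states in $C_S$. It also has a sequence of horizons along which $\EE\|Q(T)\|_1/T\to0$. Along a subsequence, the expected frequencies of the holding versions of its controls converge to some $x$. Telescoping the queue dynamics gives $\bar g(x)=\lambda$. Lemma~\ref{lem:poly} and Theorem~\ref{thm:throughput} now give the first claim.

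A holding version has the same move penalties and no charge of the second kind. Its storage charge equals the one paid in the preceding slot, because migration preserves total size. So the policy's average penalty is at least $\bar J(x)\ge J^\star$.
\end{proof}

\begin{remark}[Scope]
Like exact frame-MABP, Algorithm~\ref{alg} is a centralized policy defined by an exact optimization. The set $\Y$ can be exponentially large, and we give no efficient bound on the reserve or on the decision procedure. Theorem~\ref{thm:cost} requires monotone penalties, so it does not cover all the penalties allowed in~\cite[Thm.~4]{ztl}. The capacity and backlog theorems place no restriction on penalties.
\end{remark}

\section{Conclusion}

Under conventions (C1) and (C2), the capacity region of an SFMSN is determined by static service polytopes and a decidable condition on which memory regimes can be reached and sustained. The occupation-measure bound is exact for regenerable initial memory and drainable queues, and it can otherwise be arbitrarily loose. A finite reserve of jobs, together with a planned frame length, attains the true region with backlog of optimal order in the slack.

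\end{document}
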